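# Exact Energy Minimization Is Less Parameter-Efficient Than Local Descent in Sign-Constrained DC Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

The DCAReasoner of Tschernutter, Diego-Castro and Kasiński answers a query by running the difference-of-convex algorithm (DCA) on an energy whose coefficients come from shallow networks. We ask how accurate this model can be with $P$ parameters, allowing scratch coordinates and arbitrary real weights, and using ReLU activations throughout. Write the best worst-case error on $r$-smooth functions of $m$ variables as $P^{-\kappa r/m+o(1)}$. We prove that DCA attains $\kappa=3/2$ and that this is optimal. Under the sign constraint that makes the model scalable, requiring all *global* minimizers to be accurate forces $\kappa\le 10/7$. The exponent is then exactly $4/3$ if $m\le2$ or if the energy's output weights do not depend on the query. For $m=3$, query-dependent output weights raise it to exactly $7/5$, once an arbitrarily small set of queries is excluded. Without the sign constraint, global minimization also attains $3/2$.

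## 1 Introduction

An energy-based reasoner is meant to be both a solver, which descends an energy, and a verifier, which ranks answers by their energy. Du et al. [5] accordingly define the answer to a query $y$ as

$$\operatorname{argmin}_x E_\theta(x,y), \tag{1}$$

and argue that this saves parameters over feed-forward prediction. Tschernutter, Diego-Castro and Kasiński [16] make the descent fast by applying DCA to a tailored energy. A sign constraint, their Assumption 1, gives each step a closed form. They prove finite termination and a qualitative approximation theorem for the energy as a function of $x$.

Three questions remain: (i) how accurate the answers can be for a given parameter count, (ii) what the sign constraint costs, and (iii) how much DCA loses against an exact solution of (1). We show that, under the sign constraint, it is exact minimization that loses. For the model of Section 3, our contributions are the following.

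1. We prove that exact minimization of sign-constrained energies has exponent at most $4/3$, $7/5$ or $10/7$, according to the cases in Table 1. The error occurs on a constant fraction of the queries.
2. We attain $4/3$ with energies all of whose local minimizers are accurate. We approach $7/5$, outside an arbitrarily small set of queries, using locally decodable codes.
3. We show that DCA has exponent exactly $3/2$. Without the sign constraint, so does exact minimization.
4. We show that $T$ sign-constrained DCA steps give optimal error $(PT)^{-r/m}$, up to a logarithmic factor, for $\log^4P\le T\le\sqrt P$.

| Reasoner | Exact minimization | DCA |
|---|---|---|
| Signed | $3/2$ | $3/2$ |
| Sign-constrained, and ungated or $m\le2$ | $4/3$ | $3/2$ |
| Sign-constrained, $m=3$ | $7/5$ (outside a small set) | $3/2$ |
| Sign-constrained, $m\ge4$ | between $4/3$ and $10/7$ | $3/2$ |

Table 1: The exponent $\kappa$. Larger is better. The classes are defined in Definition 1.

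## 2 Related Work

**Parameter Efficiency.** Deep ReLU networks attain the optimal exponent $\kappa=2$ [17, 12, 15]. The proofs combine bit extraction [2] with coding of smooth functions [10], and the matching limits come from counting sign patterns [8]. We use these tools, the shifted grids of [15], and the median device of [12]. Related capacity and test-time scaling results exist for recurrent [9], looped [18] and implicit [11] models. To our knowledge, none of them separates global from local minimization within one architecture.

**Counting Inference Functions.** Sign counting alone gives the same bound for DCA as for exact minimization, so our separation needs another argument. The closest work is that of Elizalde and Woods [7], who use lattice polytopes to count the inference functions of a graphical model. The logarithm of their bound is quadratic in the number of parameters, which is too large here. On a grid of queries we obtain a bound linear in the number of suitably lifted parameters, by the argument behind Chow's theorem on threshold functions [4].

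**Symmetric Networks and Codes.** Symmetric threshold networks can simulate circuits by separating scales [14], and recurrent computations by adding a clock [13]. We need versions with a positive semidefinite weight matrix, in one case of low rank. Quadratic programs are known to represent ReLUs [1]. Our code is a real-valued matching vector code [6] built on Behrend's sphere.

## 3 DC Reasoners

Following [16], for $x\in\mathbb R^n$ and $y\in[0,1]^m$ let

$$E_\theta(x,y)=\frac\rho2\|x\|^2-\langle\xi,x\rangle+\sum_{i=1}^N\alpha_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad\sigma=\max(\cdot,0). \tag{2}$$

The quantities $\rho,\xi,W,b$ and a vector $a\in\mathbb R^N$ are the outputs of five fully connected ReLU networks in $y$. Each has one hidden layer of $K$ neurons, and $\rho>0$ on the cube. The widths $N,K$ are called $N_x,N_y$ in [16].

**Definition 1.** A reasoner is *signed* if $\alpha_i=a_i$, and *sign-constrained* if $\alpha_i=-\sigma(a_i)$. It is *ungated* if $\alpha$ is constant in $y$. Its *shape* is $(n,N,K)$, and its *size* is its total number of weights and biases. The *answer* of a point $x$ is its last coordinate $x_n$.

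The other coordinates are scratch space. They are not used in [16], but Theorem 2(b) shows that no exponent above $1$ is possible without them.

Fix $r>0$ and let $\mathcal F$ be the unit ball of the Hölder space of order $r$ on $[0,1]^m$. Thus derivatives of order below $r$ are bounded by $1$, and those of order $\lceil r\rceil-1$ are Hölder with exponent $r+1-\lceil r\rceil$ and constant $1$. The *error* of $x$ at query $y$ is $|x_n-f(y)|$. Constants $c,C>0$ depend only on $m$ and $r$ unless stated otherwise, and logarithms are binary. The size lies between $nNK$ and $CnNK$.

Let $H(t)=1$ for $t\ge0$ and $H(t)=0$ otherwise. A DCA step sends $x$ to the minimizer over $x'$ of

$$\frac\rho2\|x'\|^2+\sum_{\alpha_i>0}\alpha_i\sigma(\langle w_i,x'\rangle+b_i)-\Big\langle\xi+\sum_{\alpha_i<0}|\alpha_i|H(\langle w_i,x\rangle+b_i)\,w_i,\;x'\Big\rangle. \tag{3}$$

Up to a constant, (3) is a strongly convex majorant of the energy that touches it at $x$. Hence every local minimizer is a fixed point, and every step from a non-fixed point lowers the energy. Since (3) takes finitely many forms, DCA reaches a fixed point.

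**Lemma 1.** *For a sign-constrained reasoner and $s\in\{0,1\}^N$, put*

$$v_s=\xi+\sum_is_i|\alpha_i|w_i,\qquad\Phi(s)=\tfrac12\|v_s\|^2+\rho\sum_is_i|\alpha_i|b_i .$$

*The global minimizers are exactly the points $v_s/\rho$ with $s$ maximizing $\Phi$. A DCA step sends $x$ to $v_s/\rho$ with $s=H(Wx+b)$.*

*Proof.* Since $\sigma(t)=\max_{s\in\{0,1\}}st$, the energy equals $\min_s\{\frac\rho2\|x-v_s/\rho\|^2-\Phi(s)/\rho\}$. The second claim follows from (3). □

## 4 Limits on Parameter Efficiency

### 4.1 Capacity Bounds

For an integer $L$ and a shift $\zeta\in[0,1]^m$, consider the $M=L^m$ queries $y_k=(\zeta+k)/L$ with $k\in\{0,\dots,L-1\}^m$. The *capacity* of a function class $\mathcal G$ is the logarithm of the number of patterns $(H(g(y_k)))_k$ with $g\in\mathcal G$, maximized over $\zeta$.

**Lemma 2.** *Let $\mathcal G$ be a finite union of semialgebraic families with capacity at most $M/16$, where $M\ge16$. There is $f\in\mathcal F$ such that every $g\in\mathcal G$ satisfies $|f-g|\ge cL^{-r}$ on a set of measure at least $2^{-m-3}$.* (Proof in Appendix A.1.)

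**Lemma 3.** *Fix a shape of size at most $P$, and let $Q=\binom{N+n+1}{N}$.*

1. *For signed or sign-constrained reasoners, the smallest answer among global minimizers has capacity at most $CP\log(QMP)$. So does the answer of the DCA limit from the origin.*
2. *For sign-constrained reasoners, the answer of the $T$-th iterate from the origin has capacity at most $CPT\log(MP)$.*

(Proof in Appendix A.2.)

The inequality $\binom{u+v}{u}\le(2ev/u)^u$ for $u\le v$ gives

$$\log Q\le C\sqrt{Nn}\qquad\text{and}\qquad\log Q\le C\min(N,n)\log P. \tag{4}$$

The next bound is specific to exact minimization. It holds because the maximizers of $\Phi$ on the whole grid are determined by a short list of integer correlations.

**Lemma 4.** *Consider sign-constrained reasoners of a fixed shape of size at most $P$. The answer of $v_s/\rho$, where $s$ is the lexicographically first maximizer of $\Phi$, has capacity at most*

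$$C(P+N^2K^d)\log(MP),$$

*where $d=\min(m,4)$. For ungated reasoners this also holds with $d=2$.* (Proof in Appendix A.3.)

### 4.2 Lower Bounds on the Error

**Theorem 1.** *Consider either all sign-constrained reasoners or only the ungated ones. Let $\kappa=4/3$ in the ungated case or if $m\le2$. Otherwise let $\kappa=7/5$ if $m=3$, and $\kappa=10/7$ if $m\ge4$.*

*For every $P\ge2$ there is $f\in\mathcal F$ such that each of these reasoners of size at most $P$ has, on a set of queries of measure at least $c$, a global minimizer with error at least*

$$c\,(P^\kappa\log P)^{-r/m}.$$

*Proof.* Let $d=2,3,4$ in the three cases, so that $\kappa=(3d-2)/(2d-1)$. Fix a shape and put $\mu=\min(N,n)$. If $\mu\le P^{\kappa-1}$, then Lemma 3 and (4) give a selection of global minimizers with capacity at most $CP^\kappa\log(MP)$. Otherwise $K\le P/(Nn)$ implies

$$N^2K^d\le P^d\mu^{2-2d}\le P^{d-(2d-2)(\kappa-1)}=P^\kappa,$$

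and Lemma 4 gives such a selection. There are at most $P^3$ shapes, so the union of these classes obeys the same bound. Apply Lemma 2 with $L=\lceil(C'P^\kappa\log P)^{1/m}\rceil$ and $C'$ large. □

**Theorem 2.** *Let $P\ge2$ and $1\le\mu,T\le P$. In each case below there is $f\in\mathcal F$ on which every reasoner of size at most $P$ has error at least $cV^{-r/m}$ on a set of queries of measure at least $c$.*

*(a) Signed or sign-constrained reasoners, judged by their worst global minimizer or by the DCA limit from the origin: $V=P^{3/2}$.*

*(b) The same, restricted to $\min(N,n)\le\mu$: $V=P\mu\log P$.*

*(c) Sign-constrained reasoners, judged by the $T$-th iterate from the origin: $V=PT\log P$.*

*Proof.* Take the union over shapes in Lemma 3 and use (4). Then apply Lemma 2 with $L=\lceil(C'V)^{1/m}\rceil$. □

In particular, keeping $N=8$ as in the experiments of [16] and increasing only $K$ gives exponent at most $1$.

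## 5 Optimal Reasoners

All our constructions reduce approximation to reading one word from a table. They differ in how they read it.

**Lemma 5.** *Let $R,S$ be powers of two and let $\ell\ge\log^3(RS)\ge1$. There are $B=O(\log(RS\ell))$ and $\ell'=O(\ell)$ with the following property.*

*Let $z$ list $B$ binary digits for each coordinate of a point $\tilde y\in[0,1)^m$. Distribute the first $\lfloor\log(RS)/m\rfloor$ digits of all coordinates, in any fixed way, into binary numbers $i(z)<R$ and $j(z)<S$.*

*For each $f\in\mathcal F$ there are integers $0\le U_{ij}<2^{\ell'}$ and a Boolean circuit with $O(\ell)$ gates, the decoder, that computes from $z$ and $U_{i(z)j(z)}$ a binary number $F(z)$ with*

$$|F(z)-f(y)|\le C(RS\ell)^{-r/m}\quad\text{whenever }\|y-\tilde y\|_\infty\le2^{1-B}.$$

(Proof in Appendix A.4.)

The digits of a coordinate $u$ of $y$ are given by

$$z_t=H\Big(u-\sum_{t'<t}2^{-t'}z_{t'}-2^{-t}\Big). \tag{5}$$

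If each argument is perturbed by at most $\eta$, induction shows that $u-\sum_{t'\le t}2^{-t'}z_{t'}\in[-\eta,2^{-t}+\eta]$. Thus Lemma 5 still applies when $\eta\le2^{-B}$.

Let $q_j$ be the indicator of $j(z)=j$, which is one threshold gate in $z$. The bits $\beta_1,\dots,\beta_{\ell'}$ of the selected word satisfy

$$\beta_p=H\big(U_{i(z)j(z)}-\vartheta_p\big)=\sum_{j<S}H\big(U_{i(z)j}-2^{\ell'}(1-q_j)-\vartheta_p\big), \tag{6}$$

where $\vartheta_p=\sum_{p'<p}2^{\ell'-p'}\beta_{p'}+2^{\ell'-p}-\frac12$. We write Boolean gates as threshold gates with half-integer arguments. All gates other than (5) then tolerate perturbations below $1/2$.

### 5.1 Exact Minimization

A *chain* consists of layers $t=1,\dots,\tau$ of threshold gates and registers $X_t\in\mathbb R^{n_t}$, with output $X_\tau\in\mathbb R$. Gate $i$ of layer $t$ computes $s_i=H(\lambda_i(X_1,\dots,X_{t-1},y))$ with $\lambda_i$ affine. The register is $X_t=\sum_is_ic_i$, summed over that layer, for fixed vectors $c_i$. An *$\eta$-run* is an evaluation in which each argument may be perturbed by at most $\eta$.

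**Lemma 6.** *Take a chain with $N$ gates and $n=\sum_tn_t$, and let $\eta>0$. There is an ungated sign-constrained reasoner of shape $(n,N,m)$ such that, at every query, the answer of every fixed point is within $\eta$ of the output of an $\eta$-run.* (Proof in Appendix A.5.)

**Theorem 3.** *For all large $P$ and all $f\in\mathcal F$, there is an ungated sign-constrained reasoner of size at most $P$ for which every fixed point, at every query, has error at most $CP^{-4r/(3m)}$. This includes all local and global minimizers.*

*Proof.* Let $\ell$ be a power of two, $R=\ell^2$ and $S=\ell$. The chain first computes the digits and the $q_j$, with one register per gate. A layer of $R$ gates then writes a whole table row into an $S$-dimensional register, using

$$U_{i(z)j}=\sum_{i<R}(U_{ij}-U_{i-1,j})\,H\big(i(z)-i+\tfrac12\big),\qquad U_{-1,j}=0. \tag{7}$$

Each $\beta_p$ is computed by the $S$ gates of the sum in (6), which share one scalar register. The decoder uses one register per gate, and a last layer assembles $F(z)$ from its bits.

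This chain has $N=O(\ell^2)$ and $n=O(\ell)$. For small $\eta$, Lemmas 5 and 6 give size $O(\ell^3)$ and error $O(\ell^{-4r/m})$. □

At a fixed query, $|\alpha_i|$ can be absorbed into $(w_i,b_i)$, so the network producing $\alpha$ looks redundant. It is not. With the following code, it lets the same neurons read different bits at different queries.

**Lemma 7.** *For every $\epsilon>0$ and all large $D$, there is a list of $O_\epsilon(D^{2+\epsilon})$ vectors $\phi_\nu\in\mathbb R^D$ with the following property. For each standard basis vector $e_k$ there are at least $D^2\log D$ disjoint index sets, on each of which $e_k$ is a positive combination of the $\phi_\nu$.* (Proof in Appendix A.6.)

**Theorem 4.** *Let $m=3$ and $\epsilon>0$. For all large $P$, all $f\in\mathcal F$ and all $\delta>0$, there is a sign-constrained reasoner of size at most $P$ such that, outside a set of queries of measure at most $\delta$, every global minimizer has error at most $P^{-(7/5-\epsilon)r/3}$.* (Proof in Appendix A.7.)

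Theorem 1 holds on a set of constant measure. Hence $7/5$ is optimal here, and ungated reasoners cannot match it.

### 5.2 Attaining the Exponent 3/2

The chain in Theorem 3 needs new comparison gates for each bit. DCA can erase these gates and reuse them.

A *program* acts on bits $u_i$, initially zero. It has a symmetric coupling matrix $A$ with zero diagonal, and linear functions $\lambda_i(y)$. Instruction $t$ either resets a prescribed set of bits to zero, or *evaluates* a prescribed set of currently zero bits by

$$u_i\leftarrow H\big((Au)_i+\lambda_i(y)+c_{it}\big).$$

All other bits keep their values. The output is a linear function $\langle o,u\rangle$ of the final state.

**Lemma 8.** *Take a program with $N'$ bits and $T'$ instructions, and let $N=N'+T'+1$. There is an ungated sign-constrained reasoner of shape $(N+1,N,m)$ on which DCA, from every start in $[-1,1]^{N+1}$, reaches a strict local minimizer within $T'+1$ steps. Its answer is the output of the program.* (Proof in Appendix A.8.)

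**Theorem 5.** *Let $P$ be large and $f\in\mathcal F$.*

*(a) For every $T\ge\log^4P$ there is an ungated sign-constrained reasoner of size at most $P$ with the following property. At every query and from every start in $[-1,1]^n$, DCA reaches within $T$ steps a strict local minimizer with error at most $C(P\min(T,\sqrt P))^{-r/m}$.*

*(b) There is an ungated signed reasoner of size at most $P$ whose energy is strongly convex and whose minimizer has error at most $CP^{-3r/(2m)}$ at every query. One DCA step finds this minimizer.*

(Proof in Appendix A.9.)

Since $3/2-10/7=1/14$, Theorems 1 and 5(a) give a separation in every input dimension.

**Corollary 1.** *For all large $P$ there is $f\in\mathcal F$ that DCA approximates to error $\varepsilon=CP^{-3r/(2m)}$ on a sign-constrained reasoner of size at most $P$. Yet every sign-constrained reasoner of that size has, on a constant fraction of the queries, a global minimizer with error at least $c(P^{1/14}/\log P)^{r/m}\varepsilon$.*

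## 6 Conclusion

Iteration and scratch space improve the parameter efficiency of the DC architecture up to the exponent $3/2$, and no further. Under the sign constraint, a model that attains this exponent on worst-case targets cannot also serve as a verifier: on many queries, a much worse answer has energy at least as low as the one returned. Dropping the constraint removes this conflict.

**Limitations.** For gated reasoners with $m\ge4$, we only place the exponent of exact minimization in $[4/3,10/7]$. The implementation of [16] uses softplus outputs for $\alpha$ and $\rho$, which our lower bounds do not cover. The constructions in Theorems 3 and 5(a) have constant $\alpha$ and $\rho$ and do carry over. Size counts every entry of the dense layers, as in [16]. The constructions use weights of very high precision, and we do not claim that training finds them.

## A Mathematical Appendix

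### A.1 Proof of Lemma 2

Let $\varphi$ be smooth, supported in $(0,1)^m$, and equal to $1$ on $Z=[1/4,3/4]^m$. For a small constant $c_0$, all functions

$$f_\tau(y)=c_0L^{-r}\sum_k(2\tau_k-1)\varphi(Ly-k),\qquad\tau\in\{0,1\}^M,$$

belong to $\mathcal F$. Call $\tau$ *far* at a shift $\zeta$ if it differs from every pattern of $\mathcal G$ in at least $M/4$ places. By Hoeffding's inequality, a uniform $\tau$ is far at a given shift with probability at least $1-2^{M/16}e^{-M/8}\ge1/2$.

The set of shifts at which $\tau$ is far is semialgebraic, hence measurable. By averaging, some $\tau$ is far on at least half of $Z$. At each such shift, every $g\in\mathcal G$ has $|f_\tau-g|\ge c_0L^{-r}$ at $M/4$ grid points or more. Integrating over shifts gives measure at least $L^{-m}\cdot(M/4)\cdot2^{-m-1}=2^{-m-3}$. □

### A.2 Proof of Lemma 3

We use Warren's bound in the following form [8]: $R$ polynomials of degree at most $D$ in at most $P$ variables have at most $(8eDR)^P$ sign vectors in $\{-,0,+\}^R$. We partition the parameter space in stages.

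*Stage 1.* At all $M$ queries, fix the signs of the $5K$ hidden preactivations, and then those of the $a_i$. This gives $(MP)^{O(P)}$ classes. On each class, every coefficient of (2) at every query is a polynomial of degree at most two in $\theta$.

For part 2, fix the successive patterns of Lemma 1. The first is $H(b)$. Given a pattern $s$, the next is determined by the signs of $\langle w_i,v_s\rangle+\rho b_i$. Over all queries these are $NM$ polynomials of degree at most six. After $T$ patterns, fix the sign of $(v_s)_n$. This gives $(MP)^{O(PT)}$ classes and proves part 2.

*Stage 2.* For part 1, fix at each query the signs of all square minors of $[W\ b]$. There are at most $\sum_k\binom Nk\binom{n+1}k=Q$ of them.

These signs form the chirotope of the vectors $(w_i,b_i)$ together with the standard basis of $\mathbb R^{n+1}$. A chirotope determines all sign vectors of linear functionals on the configuration [3, Chapter 3]. Hence the set $\mathcal S=\{\operatorname{sgn}(Wx+b):x\in\mathbb R^n\}$ is fixed. The face count for hyperplane arrangements gives $|\mathcal S|\le\sum_{k\le n}2^k\binom Nk\le Q^2$.

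For $\tau,\tau'\in\mathcal S$, let the *candidate* $x_{\tau\tau'}$ be the orthogonal projection of

$$\frac1\rho\Big(\xi+\sum_{\alpha_i<0,\ \tau_i\ge0}|\alpha_i|w_i-\sum_{\alpha_i>0,\ \tau'_i>0}\alpha_iw_i\Big)$$

onto the flat $\{x:\langle w_i,x\rangle+b_i=0\text{ whenever }\tau_i'=0\}$.

Suppose a point has sign vector $\tau$ and its DCA successor has sign vector $\tau'$. Near the successor, (3) is a single quadratic on this flat, so the successor equals $x_{\tau\tau'}$. It is therefore the candidate that minimizes (3). Global minimizers are fixed points, so they are the candidates of least energy.

The fixed minors specify a linearly independent system of equations for each flat. By the projection formula, each candidate is rational in $\theta$, of degree $O(P)$ and with positive denominator.

*Stage 3.* For every candidate $x$, fix the signs of $Wx+b$ and of $x_n$. The values of (2) and (3) at candidates are now rational of degree $O(P)$.

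*Stage 4.* Fix all pairwise comparisons of candidates under (2), and under (3) for each $\tau\in\mathcal S$.

Each stage uses $(QMP)^{O(1)}$ polynomials of degree $O(P)$, so there are $(QMP)^{O(P)}$ classes. On each class, the labels of the global minimizers, the labels along the DCA trajectory, and the signs of their answers are constant. The initial sign vector $\operatorname{sgn}b$ was fixed in Stage 2. □

### A.3 Proof of Lemma 4

Fix a shift and a class from Stage 1 of Appendix A.2. Let $\chi_h(k)$ indicate that hidden neuron $h$ is active at $y_k$, and let $\chi_i'(k)$ indicate that $a_i(y_k)>0$. These functions are the same throughout the class. Put $\chi_0=\chi_0'=k_0=s_0=1$.

On the grid, every network output is a linear combination of the $O(K)$ functions $\chi_h(k)k_j$, where $0\le h\le5K$ and $0\le j\le m$. Also $|\alpha_i|=\chi'_ia_i$. Each term of $\Phi$ contains at most four network outputs, so

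$$\Phi(y_k,s)=\sum_{i,j=0}^N\ \sum_{\psi\in\Psi}\Gamma_{ij\psi}(\theta)\;\psi(k)\,\chi_i'(k)\chi_j'(k)\,s_is_j. \tag{8}$$

The family $\Psi$ can be chosen in any of three ways.

- The products of four functions $\chi_hk_j$ give $|\Psi|=O(K^4)$.
- For ungated reasoners, products of two suffice, and $|\Psi|=O(K^2)$.
- The vector $(\chi_h(k))_h$ takes $O(K^m)$ values, since it records membership in halfspaces of $\mathbb R^m$. The indicators of its level sets, times monomials of degree at most four, give $|\Psi|=O(K^m)$.

In each case, every $\psi$ takes integer values in $[0,L^4]$.

Write (8) as $\langle\Gamma(\theta),\Xi(k,s)\rangle$. Let $s_k(\theta)$ be the first maximizer at $y_k$, and put

$$Z(\theta)=\sum_k\Xi(k,s_k(\theta)).$$

We claim that $Z(\theta)$ determines every $s_k(\theta)$. If $Z(\theta)=Z(\theta')$, then

$$\sum_k\big\langle\Gamma(\theta),\ \Xi(k,s_k(\theta))-\Xi(k,s_k(\theta'))\big\rangle=0.$$

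Every summand is nonnegative by maximality, so all vanish. Thus $s_k(\theta')$ is a maximizer for $\theta$. By symmetry, $s_k(\theta)$ is a maximizer for $\theta'$. Each is lexicographically first, so they coincide.

The vector $Z$ has $(N+1)^2|\Psi|$ integer entries in $[0,ML^4]$. Hence at most $(ML^4+1)^{(N+1)^2|\Psi|}$ tuples $(s_k)_k$ occur in the class. Given a tuple, the signs of the answers are those of the $M$ polynomials $(v_{s_k})_n$, of degree at most four. Warren's bound and Stage 1 together contribute a further factor $(MP)^{O(P)}$. □

### A.4 Proof of Lemma 5

Put $J_0=\lfloor\log(RS)/m\rfloor$, $J=J_0+\lfloor(\log\ell)/m\rfloor$ and $B=\lceil\max(1,r)J\rceil$.

Let $I$ be a dyadic cube of side $2^{-j}$ with lower corner $y_I$. Let $T_I$ be the Taylor polynomial of $f$ at $y_I$ of degree $\lceil r\rceil-1$. Write $I'$ for the parent of $I$, with $p_{I'}=0$ at the root. Expand $2^{\lceil jr\rceil}(T_I-p_{I'})$ in the variable $t=2^j(y-y_I)$, round its coefficients to integers $d_{I\nu}$, and set

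$$p_I=p_{I'}+2^{-\lceil jr\rceil}\sum_\nu d_{I\nu}t^\nu.$$

On $I$, rounding gives $|p_I-T_I|\le C2^{-jr}$, and Taylor's theorem then gives $|p_I-f|\le C2^{-jr}$. Applying this to the parent yields $|T_I-p_{I'}|\le C2^{-jr}$ on $I$. By equivalence of norms on polynomials, $|d_{I\nu}|\le C$. So each cube has a record of $O(1)$ bits.

The address $(i(z),j(z))$ specifies a cube of level $J_0$. Its word lists the records of that cube, its ancestors, and its descendants down to level $J$. This takes $O(J_0+2^{m(J-J_0)})=O(\ell)$ bits.

The decoder selects the records of the cubes containing $\tilde y$, using multiplexers of total size $\sum_{j=J_0}^JO(2^{m(j-J_0)})=O(\ell)$. It then evaluates $F(z)=p_I(\tilde y)$ exactly for the level-$J$ cube. This takes $O(J)$ arithmetic operations on $O(J)$-bit numbers, hence $O(J^3)=O(\ell)$ gates. In two's complement, $F(z)$ is linear in the output bits. Finally,

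$$|F(z)-f(y)|\le C2^{-Jr}+C2^{-B\min(r,1)}\le C(RS\ell)^{-r/m}.\qquad\square$$

### A.5 Proof of Lemma 6

Write $\lambda_i=\sum_{t'<t}\langle\lambda_{it'},X_{t'}\rangle+\lambda_{i0}(y)$. Split $\mathbb R^n$ into blocks matching the registers. For small $\epsilon>0$ put $\delta_t=\epsilon^{t-\tau}$, and take $\rho=1$, $\xi=0$, $\alpha_i=-1$. For gate $i$ in layer $t$, the nonzero blocks of $w_i$ and the bias are

$$(w_i)_t=\delta_tc_i,\qquad(w_i)_{t'}=\frac{\delta_t^2}{\epsilon\,\delta_{t'}}\lambda_{it'}\quad(t'<t),\qquad b_i=\frac{\delta_t^2}{\epsilon}\lambda_{i0}(y).$$

Only $b$ depends on $y$, and it is affine, so $K=m$ suffices.

A fixed point satisfies $x=\sum_is_iw_i$ with $s=H(Wx+b)$. Let $X_t$ be the registers formed from this $s$. Every later layer $t''>t$ has $\delta_{t''}^2\le\epsilon^2\delta_t^2$. Hence block $t$ of $x$ equals $\delta_t(X_t+O(\epsilon))$, and

$$\frac{\epsilon}{\delta_t^2}\big(\langle w_i,x\rangle+b_i\big)=\lambda_i(X_1,\dots,X_{t-1},y)+O(\epsilon).$$

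These constants depend only on the chain. For small $\epsilon$, the pattern $s$ is therefore an $\eta$-run. Since $\delta_\tau=1$, also $|x_n-X_\tau|\le\eta$. □

### A.6 Proof of Lemma 7

Fix an integer $h>2$ with $4/(h-2)\le\epsilon$, and let $q=\lceil(hD)^{1/(h-2)}\rceil$. The squared norm takes at most $hq^2$ values on $\{1,\dots,q\}^h$. So this set contains distinct points $u_1,\dots,u_D$ of equal norm. Choose a prime $p$ with $hq^2<p\le2hq^2$. For $k'\ne k$,

$$0<\langle u_k-u_{k'},u_k\rangle=\tfrac12\|u_k-u_{k'}\|^2<p.$$

Let $\omega=e^{2\pi\mathrm i/p}$ and $g_z=(\omega^{\langle u_k,z\rangle})_{k\le D}$ for $z\in\mathbb Z_p^h$. On every line $\mathcal L$ in direction $u_k$, summing geometric series gives

$$\sum_{z\in\mathcal L}\omega^{-\langle u_k,z\rangle}g_z=p\,e_k.$$

Take the list of all vectors $\pm\operatorname{Re}g_z$ and $\pm\operatorname{Im}g_z$. It has $4p^h=O_\epsilon(D^{2+\epsilon})$ members. Taking real parts above shows that $e_k$ is a positive combination of some of the members belonging to $\mathcal L$. There are $p^{h-1}\ge q^2D^2\ge D^2\log D$ disjoint lines in direction $u_k$ when $D$ is large. □

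### A.7 Proof of Theorem 4

Let $D$ be a power of two, and use Lemma 5 with $R=D^3$ and $S=\ell=D^2$. Put $k_j=\lfloor Dy_j\rfloor$ for $j=1,2,3$. Exclude the queries with a coordinate within $\eta$ of $D^{-1}\mathbb Z$. For small $\eta$, these have measure at most $\delta$. At the remaining queries, every $\eta$-run of (5) has leading digits $k_1,k_2,k_3$. Arrange the table with columns $(k_2,k_3)$ and rows $(k_1,i)$, where $i<D^2$.

*A chain for each triple.* For fixed $(k_1,k_2,k_3)$, modify the chain of Theorem 3 in two ways. In (7), use only the $D^2$ rows belonging to $k_1$. Compute each $\beta_p$ by the single gate in (6), reading register coordinate $(k_2,k_3)$. This chain has $N,n=O(D^2)$.

Apply the construction of Appendix A.5 to all triples with a common scale. The neuron computing $\beta_p$ has weight

$$c_p\,e_{k_2}\otimes e_{k_3}+w_p'$$

and bias $b_p$, where $c_p>0$, $w_p'$ and $b_p$ do not depend on the triple. Every other neuron depends on the triple only through $k_1$. Only the tensor products prevent shallow networks of width $O(D)$ from producing these coefficients.

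*Splitting the neurons.* Replace the neurons computing the $\beta_p$ by one neuron for each $\phi_\nu$ of Lemma 7, used with parameter $\epsilon'$. Since $\ell'=O(D^2)$, for each $k_3$ there are disjoint sets $G_1,\dots,G_{\ell'}$ and numbers $\gamma_\nu>0$ with

$$\sum_{\nu\in G_p}\gamma_\nu\phi_\nu=c_pe_{k_3}.$$

Add scratch coordinates with basis vectors $\hat e_p$. For $\nu\in G_p$ set $a_\nu=\gamma_\nu$ and

$$w_\nu=e_{k_2}\otimes\phi_\nu+\frac1{\gamma_\nu}\Big(\frac{w_p'}{|G_p|}+\Lambda\hat e_p\Big),\qquad b_\nu=\frac1{\gamma_\nu}\Big(\frac{b_p}{|G_p|}-\frac{\Lambda^2|G_p|}2\Big).$$

For unused $\nu$ set $a_\nu=b_\nu=0$ and $w_\nu=e_{k_2}\otimes\phi_\nu$.

Each coefficient is now an affine function of $y$ plus a sum of functions of single indices $k_j$. On the retained queries, a hidden layer of width $K=O(D)$ produces all of them exactly, using two ReLUs per step.

*The groups act as single neurons.* Put $\Sigma_p=\sum_{\nu\in G_p}s_\nu$. The function $\Phi$ of Lemma 1 equals a bounded term independent of $\Lambda$, plus

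$$\frac{\Lambda^2}2\sum_p\Sigma_p(\Sigma_p-|G_p|).$$

This term is zero if $s$ is constant on every group, and at most $-\Lambda^2/2$ otherwise. For large $\Lambda$, every maximizer is therefore constant on the groups. On such patterns, $\Phi$ and the old coordinates of $v_s$ agree with those before splitting. By Lemma 1, each global minimizer restricts to a global minimizer of the unsplit energy. Its error is thus $O(D^{-7r/3})$.

We have $N=O_{\epsilon'}(D^{2+\epsilon'})$, $n=O(D^2)$ and $K=O(D)$, so the size is $O_{\epsilon'}(D^{5+\epsilon'})$. Choose $\epsilon'$ with $7/(5+\epsilon')>7/5-\epsilon$. □

### A.8 Proof of Lemma 8

We build a symmetric matrix $G$ and a bias $b'(y)$ such that $s\mapsto H(Gs+b')$ runs the program. The state $s$ consists of $u$ and of $T'+1$ clock bits. It is in *phase $t$* if exactly the first $t$ clock bits equal one.

*Program bits.* Choose $D_1$ such that $A+D_1I-oo^\top$ is positive definite and $D_1/2>1+\sum_j|A_{ij}|+|\lambda_i(y)|$ for all $i,y$. For $0\le t\le T'+1$ put

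$$g_{it}=\begin{cases}c_{it}&\text{if instruction }t\text{ evaluates }i,\\-2D_1&\text{if instruction }t\text{ resets }i,\\-D_1/2&\text{otherwise, including }t=0\text{ and }t=T'+1.\end{cases}$$

The $u$-block of $G$ is $A+D_1I$. Bit $u_i$ has bias $\lambda_i(y)-D_1/2$ and coupling $g_{it}-g_{i,t-1}$ to clock bit $t$. In phase $t$, its argument is

$$(Au)_i+\lambda_i(y)+D_1u_i+g_{it}.$$

So the update executes instruction $t$. In phase $T'+1$ it leaves $u$ unchanged, with nonzero arguments.

*Clock bits.* Choose $D_2>1+\max_t\sum_i|g_{it}-g_{i,t-1}|$. Couple consecutive clock bits with weight $2D_2$. Give the first one bias $D_2$ and the others bias $-D_2$, and give each the diagonal entry $D_3\ge0$. In phase $t$, clock bits up to $t+1$ have positive arguments and later ones have negative arguments, whatever $u$ is. The clock thus advances once per update until phase $T'+1$.

*Factorization.* Extend $o$ by zeros. By the Schur complement criterion, $G-oo^\top$ is positive definite for large $D_3$. For $\Lambda\ge1$ set

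$$W=\big[(\Lambda^2G-oo^\top)^{1/2}\ \ o\big],\qquad b=\Lambda^2b',\qquad\rho=1,\quad\xi=0,\quad\alpha_i=-1.$$

Then $WW^\top=\Lambda^2G$. By Lemma 1, the DCA patterns follow $s\mapsto H(Gs+b')$, and the answer of $W^\top s$ is $\langle o,u\rangle$.

For a start $x^0\in[-1,1]^n$ we have $|\langle w_i,x^0\rangle|\le\Lambda\sqrt{nG_{ii}}$, whereas $|b_i|\ge\Lambda^2$. For large $\Lambda$ the first pattern is therefore $H(b')$, which is phase $1$ with $u=0$. After $T'+1$ steps DCA is at a fixed point where no ReLU argument vanishes. Nearby, the energy is a strongly convex quadratic centered at that point. □

### A.9 Proof of Theorem 5

**(a)** Let $R=S$ be the largest power of two below $c\sqrt P$, and let $\ell=\lfloor c\min(T,\sqrt P)\rfloor$. Lemma 5 applies for large $P$.

The program has bits for the digits, the row indicators $\pi_i$, the column indicators $q_j$, the word bits $\beta_p$ and the decoder gates. It also has comparators $u_j$ for $j<S$ and helpers $h_p$ for $p\le\ell'$.

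Couple each digit, indicator and decoder gate symmetrically to its inputs, using its circuit weights. Each is evaluated once, while all bits that read it are still zero, so it takes the correct value. The remaining couplings are

$$A(u_j,\pi_i)=U_{ij},\qquad A(u_j,q_j)=2^{\ell'},\qquad A(u_j,\beta_p)=-1-2^{\ell'-p},\qquad A(u_j,h_p)=A(h_p,\beta_p)=1.$$

Evaluate the digits in order, and then all indicators at once. For $p=1,\dots,\ell'$, execute four instructions:

1. Evaluate all $u_j$ with offset $\frac12-2^{\ell'}-2^{\ell'-p}$.
2. Evaluate $h_p$ with offset $-\frac12$.
3. Reset all $u_j$.
4. Evaluate $\beta_p$ with offset $-\frac12$.

Inductively, $h_{p'}=\beta_{p'}$ is the correct bit for $p'<p$, and both are zero for $p'\ge p$. In instruction 1, the argument of $u_j$ is then exactly the $j$-th argument in the sum (6). Instruction 2 stores the correct bit in $h_p$, and instruction 4 copies it to $\beta_p$. Finally, evaluate the decoder gates in order.

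The program has $O(R+\ell)$ bits and $O(\ell)$ instructions. For small $c$, Lemma 8 gives size at most $P$ and at most $T$ steps. The error is at most $C(R^2\ell)^{-r/m}$.

**(b)** Take $R=S=\ell$, a power of two. Compute the digits, the $q_j$ and the row (7). Select the word as

$$\sum_j\sigma\big(U_{i(z)j}-2^{\ell'}(1-q_j)\big),$$

extract its bits by the single gates in (6), and decode. Replace every $H(t)$ by $\sigma(t/\eta+1)-\sigma(t/\eta)$, where $\eta=2^{-B}/(2m+1)$. The resulting network has $O(\ell)$ ReLUs. It is exact unless a coordinate of the input lies in $2^{-B}\mathbb Z+(-\eta,0)$.

Run it on the $2m+1$ inputs $y+k\eta(1,\dots,1)$ with $0\le k\le2m$. Each coordinate spoils at most one copy. Every other copy finds digits with $\|y-\tilde y\|_\infty\le2^{-B}$. Hence the median of the outputs has error $O(\ell^{-3r/m})$ at every query.

The whole computation, including the median, can be written as

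$$x_k^*=\max(\lambda_k,\lambda_k'),\qquad k=1,\dots,n=O(\ell),$$

where $\lambda_k,\lambda_k'$ are affine in $y$ and the earlier variables, and $x_n^*$ is the output. Define

$$E=\frac\rho2\|x\|^2+E_0,\qquad E_0=\sum_k\epsilon^k\big(x_k+2\sigma(\lambda_k-x_k)+2\sigma(\lambda'_k-x_k)\big).$$

For arbitrary $x$, put $\mu_k=\max(\lambda_k(x,y),\lambda_k'(x,y))$ and $d_k=|x_k-\mu_k|$. The $k$-th bracket is at least $\mu_k+d_k$, and at $x^*$ it equals $x_k^*$. By induction, for a constant $C_0$ depending only on the network,

$$|\mu_k-x_k^*|\le C_0\sum_{j<k}d_j,\qquad\|x-x^*\|\le C_0\sum_jd_j.$$

For small $\epsilon$ it follows that

$$E_0(x)-E_0(x^*)\ge\sum_jd_j\Big(\epsilon^j-C_0\sum_{k>j}\epsilon^k\Big)\ge\frac{\epsilon^n}{2C_0}\|x-x^*\|.$$

Moving from $x^*$ to $x$ lowers the quadratic term by at most $\rho\|x^*\|\,\|x-x^*\|$, and $x^*(y)$ is bounded on the cube. For small $\rho>0$, the point $x^*$ is therefore the unique minimizer at every query.

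The shape is $(n,2n,m)$, so the size is $O(\ell^2)$ and we may take $\ell$ of order $\sqrt P$. All $\alpha_i$ are positive, so (3) is the energy itself and one DCA step suffices. □
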